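# A Sharp Eigengap Threshold for Few-Round Distributed PCA on Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the leading eigenvector when $N=Kn$ instances in $\mathbb R^d$, of squared norm at most $b$, are randomly partitioned over $K$ machines. For eigengap $\delta$, methods that exploit the partition are known to need only polylogarithmically many rounds if $b/\delta\lesssim\sqrt n$. We determine how far this range extends. With messages of $B\ge d$ bits, shared randomness and $n\ge\sqrt B$, one small sketch extends it to $b/\delta\lesssim\sqrt n\,B^{1/4}$. We then prove a lower bound for arbitrary protocols with unlimited local computation. It shows that this threshold is optimal up to polylogarithmic factors when $K\ge2$ is polylogarithmic in $d$, $n$ is polynomial in $d$, and $B\le\min\{d,n\}^{2-c}$ for a fixed $c>0$. For messages of the size of one vector, the threshold in this regime is therefore $\sqrt n\,d^{1/4}$.

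## 1. Introduction

When data are randomly partitioned, every local covariance matrix is within $\tilde O(b/\sqrt n)$ of the global one. Communication-efficient PCA algorithms are built on this fact. The Riemannian method CEDRE (Huang & Pan, 2020) reports $\tilde O(1+b/(\delta\sqrt n))$ rounds, and distributed shift-and-invert (Garber et al., 2017) achieves the square root of this bound. Both bounds stop being polylogarithmic at $b/\delta\approx\sqrt n$. At the same point, a single machine can no longer find the eigenvector by itself in the worst case. It is natural to suspect that this is the limit of few-round PCA.

In this paper, we show that the limit lies further out and grows with the message length. The relevant quantity is

$$\chi=\frac{b}{\delta\sqrt n\,B^{1/4}}.$$

Our contributions are as follows.

- We give a protocol with $\tilde O\big(1+\chi^{4/9}+\sqrt{b/(\delta n)}\big)$ rounds, for any $K$, $n\ge2$ and $B\ge d$ (Theorem 1).
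- We prove that no protocol succeeds in $T$ rounds once $\chi\ge CK^{3/4}T^3$, provided that $B\ge d$, $\log N\le\sqrt d$ and $CT\sqrt{KB}\le\min\{d,N\}$ (Theorem 2). Messages may be arbitrary functions of the local data.

| Method | Number of rounds |
|---|---|
| CEDRE | $\tilde O\big(1+b/(\delta\sqrt n)\big)$ |
| Distributed shift-and-invert | $\tilde O\big(1+(b/(\delta\sqrt n))^{1/2}\big)$ |
| Theorem 1 | $\tilde O\big(1+(b/(\delta\sqrt n\,d^{1/4}))^{4/9}\big)$ |
| Theorem 2 (any protocol, $K=2$, $\chi\ge C$) | $\Omega\big(\min\{(b/(\delta\sqrt n\,d^{1/4}))^{1/3},\sqrt d\}\big)$ |

*Table 1. Comparison for $B=d\le n\le\mathrm{poly}(d)$.*

For example, let $K=2$ and $n=B=d$. At $b/\delta=d^{3/4}$, the two earlier bounds are about $d^{1/4}$ and $d^{1/8}$, while ours is polylogarithmic. At $b/\delta=d^{0.76}$, every protocol needs $d^{\Omega(1)}$ rounds.

## 2. Preliminaries

### 2.1. Problem Setting

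A dataset consists of $N=Kn$ vectors in $\mathbb R^d$ with squared norm at most $b$. They are put in a uniformly random order $x_1,\dots,x_N$, and machine $k$ receives the $k$-th block of $n$ instances. Let $A_k$ be the average of $x_ix_i^\top$ over that block, and let $\hat A=\frac1K\sum_kA_k$. The matrix $\hat A$ has leading eigenpair $(\lambda,v)$ and eigengap at least $\delta$. The parameters $b$ and $\delta$ are known.

Machine 1 is the server. In one round, it sends $B\ge d$ bits to each machine, and each machine replies with $B$ bits. The machines share randomness, and local computation is unrestricted. The server must output a unit vector $w$ with $1-(w^\top v)^2\le\varepsilon$. For every dataset, this must hold with probability at least $1-p$ over the partition and the randomness of the protocol.

Let $L=\lceil\log(10Ndb/(\delta\varepsilon p))\rceil$. The notation $\tilde O$ hides powers of $L$, and $C$ denotes a sufficiently large absolute constant. Information is measured in nats.

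### 2.2. Related Work

**Algorithms.** Garber et al. (2017) precondition the shift-and-invert method (Garber et al., 2016) with $A_1$, and Chen et al. (2020) extend this approach to eigenspaces. Alimisis et al. (2021) study quantized Riemannian descent. They also raise technical issues in the analysis of CEDRE, on which none of our proofs depend.

Boutsidis et al. (2016) use two-sided sketches for arbitrary partitions. Their protocol, run accurately enough to resolve the gap, sends $O(d+(b/\delta)^4)$ numbers per machine. This is linear in $d$ for $b/\delta\lesssim d^{1/4}$. Theorem 1 shows that the factors $\sqrt n$ and $d^{1/4}$ can be multiplied. It combines sketched regression (Clarkson & Woodruff, 2009) with the regression estimator of survey sampling (Särndal et al., 1992).

**Lower bounds.** The multi-round bounds of Arjevani & Shamir (2015) concern convex problems, restrict the local operations, and use adversarially chosen similar objectives. Simchowitz et al. (2018), Braverman et al. (2020) and Dereziński et al. (2026) prove lower bounds for matrix-vector queries. These do not cover machines that process raw data.

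We take from Simchowitz et al. the idea of bounding how fast information about a planted vector can grow. Pairs of random subspaces were used by Dagan et al. (2019) for one-pass streaming. Our main tool is an inequality of Busemann & Straus (1960) and Grinberg (1991), which we put in entropic form by the duality of Carlen & Cordero-Erausquin (2009).

## 3. A Calibrated Preconditioner

The server uses a few of its instances to build a linear predictor $y_i$ of $x_i$ from a short sketch $Sx_i$. One sketched matrix from each machine gives it the global average of $y_iy_i^\top$. Its remaining instances then only have to estimate the average of $x_ix_i^\top-y_iy_i^\top$.

**Algorithm 1** (input: an integer $1\le\rho\le n/2$)

1. Draw a shared $S\in\mathbb R^{s\times d}$ with i.i.d. $\mathcal N(0,1/s)$ entries, where $s=\lceil C\rho L\rceil$.
2. Machine $k$ sends $SA_kS^\top$, with $O(L)$ bits per entry. The server averages these matrices.
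3. The server computes an orthonormal basis $U$ of $\mathrm{span}(x_1,\dots,x_\rho)$ and sets $R=U(SU)^+$.
4. With $y_i=RSx_i$, the server forms
$$\tilde A=R(S\hat AS^\top)R^\top+\frac{N-\rho}{N(n-\rho)}\sum_{i=\rho+1}^n\big(x_ix_i^\top-y_iy_i^\top\big).$$
5. Run shift-and-invert on $\hat A$, preconditioned with $\tilde A$ (Appendix B.3).

We first bound the residuals $e_i=x_i-RSx_i$ of all $N$ instances.

**Lemma 1.** *Let $\mu=bL/\rho$. With probability at least $1-5e^{-L}$ over $S$ and $x_1,\dots,x_\rho$, we have $\|R\|_2\le2$, $e_1=\dots=e_\rho=0$, and*

$$\max_i\|e_i\|^2\le Cb,\qquad \max_i e_i^\top\hat Ae_i\le Cb\mu,\qquad \frac1N\sum_{i=1}^Ne_ie_i^\top\preceq C\mu I.$$

We do not need $\tilde A$ to be closer to $\hat A$ than $A_1$ is in spectral norm. A preconditioner only has to be accurate near the top of the spectrum. We call $\tilde A$ *$\sigma$-accurate* if

$$-\tfrac12H\preceq\tilde A-\hat A\preceq\tfrac12H,\qquad H=(\lambda+\sigma)I-\hat A.\tag{1}$$

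**Lemma 2.** *With probability at least $1-7e^{-L}$, the matrix $\tilde A$ is $\sigma$-accurate for $\sigma=CbL/\sqrt{n\rho}$.*

**Lemma 3.** *Suppose the server holds a $\sigma$-accurate matrix for a known $\sigma\le CbL$. Then in $O(L^4\sqrt{1+\sigma/\delta})$ rounds it finds $w$ with $1-(w^\top v)^2\le\varepsilon$, with probability at least $1-e^{-L}$.*

**Theorem 1.** *Let $n\ge2$ and $B\ge d$. The problem in Section 2.1 can be solved in*

$$\tilde O\Big(1+\chi^{4/9}+\sqrt{b/(\delta n)}\Big)$$

*rounds. The last term can be dropped if $n\ge d$.*

Remark: An i.i.d. sample is exchangeable. Theorem 1 therefore also applies to i.i.d. data, with $\delta$ a lower bound on the eigengap of $\hat A$.

## 4. A Lower Bound for Arbitrary Protocols

Throughout this section, $K\ge2$ and $T\ge1$ are integers, and

$$B\ge d,\qquad \log N\le\sqrt d,\qquad CT\sqrt{KB}\le\min\{d,N\}.\tag{2}$$

### 4.1. The Hard Datasets

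Fix a small constant $c_1$ and a large constant $C_1$. The constant $C$ is chosen after them. Set

$$r=\big\lceil C_1T\sqrt{KB}\big\rceil,\qquad h=\Big\lfloor\frac r2\Big(1-\frac1{4T}\Big)\Big\rfloor,\qquad\tau=\sqrt{\frac{c_1r}{NT}}.$$

Draw $v$ uniformly from the unit sphere of $\mathbb R^r$. Given $v$, draw independent uniform $h$-dimensional subspaces $E$ and $F$ containing $v$. Let $P$ and $Q$ be their orthogonal projectors, and define

$$\Sigma=2I+\tau(P+Q).$$

Let $O$ be an independent uniform $N\times r$ matrix with orthonormal columns. The instances are the rows of $\sqrt{bN/(12r)}\,O\Sigma^{1/2}$, padded with zeros to dimension $d$. These rows are exchangeable, so they are already in uniformly random order.

**Lemma 4.** *With probability at least $0.98$, all instances have squared norm at most $b$, the leading eigenvector of $\hat A$ is $v$, and the eigengap is at least $b/(CT^3\sqrt N(KB)^{1/4})$.*

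Let Alice simulate the first $\lceil K/2\rceil$ machines, including the server, and let Bob simulate the others. The data of each player depend on both subspaces. The next lemma removes this dependence by publishing a random variable that carries little information.

**Lemma 5.** *There are probability densities $p(z|E,F)$, defined for every pair of $h$-dimensional subspaces, with the following properties.*

*(a) For some nonnegative functions $f$ and $g$,*
$$f_z(E)g_z(F)\le p(z|E,F)\le2f_z(E)g_z(F).\tag{3}$$

*(b) For any two pairs of subspaces,*
$$\mathrm{KL}\big(p(\cdot|E,F)\,\|\,p(\cdot|E',F')\big)\le200N\tau^2\big(\|P-P'\|_F+\|Q-Q'\|_F\big)^2.$$

*(c) Let $Z_0\sim p(\cdot|E,F)$. Using independent coins, Alice can generate instances from $(E,Z_0)$ and Bob from $(F,Z_0)$. Given $(E,F)$, their joint law is within total variation $0.01$ of the law defined above.*

### 4.2. Growth of Information

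Since $h\approx r/2$, the first lemma below says roughly that an outside observer learns at most twice as much about $v$ as Alice does. The second says that the observer learns as much as Alice and Bob together. Hence neither player can get far ahead of the other.

**Lemma 6.** *For any random variable $Z$,*
$$h\,I(v;Z)\le r\,I(v;Z|E)+I(E;Z).$$
*The same holds with $F$ in place of $E$.*

**Lemma 7.** *Suppose that, given $(v,E,F)$, the variable $Z$ has a density $p(z|E,F)$ that is defined for all pairs of subspaces and satisfies (3). If $I(E,F;Z)<\infty$, then*
$$I(v;Z|E)+I(v;Z|F)\le I(v;Z)+1.$$

**Theorem 2.** *Assume (2) and $b/\delta\ge CT^3\sqrt N(KB)^{1/4}$. For every $T$-round protocol, there is a dataset with squared norms at most $b$ and eigengap at least $\delta$ such that, under a random partition, $\Pr[(w^\top v)^2\ge1/2]\le1/4$.*

### 4.3. The Threshold

**Corollary 1.** *Fix $c>0$ and let $d\to\infty$. Suppose that $2\le K\le\mathrm{polylog}(d)$, $n\le\mathrm{poly}(d)$ and $d\le B\le\min\{d,n\}^{2-c}$. Let $1/\mathrm{poly}(d)\le\varepsilon,p\le1/2$. Then the problem in Section 2.1 can be solved in $\mathrm{polylog}(d)$ rounds if and only if*
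$$b/\delta\le\sqrt n\,B^{1/4}\,\mathrm{polylog}(d).$$

## 5. Conclusion

In the regime of Corollary 1, the range $b/\delta\lesssim\sqrt n$ of few-round distributed PCA can be enlarged by a factor $B^{1/4}$ and, up to logarithms, by no more. Above the threshold our bounds do not match, since the exponents of $\chi$ are $1/3$ and $4/9$. We also leave open the threshold for polynomially many machines and for $n\lesssim\sqrt B$. The lower bound concerns random partitions of a worst-case dataset and makes no claim about i.i.d. samples.

## A. Tools from Probability and Convex Geometry

**Fact 1** (Tropp, 2012; Gross & Nesme, 2010). Consider a finite family of symmetric $d\times d$ matrices $M_i$ with $\|M_i\|_2\le\kappa_1$, such that the average of $M_i^2$ has norm at most $\kappa_2$. Sample $m$ of them without replacement. With probability at least $1-e^{-L}$, the sample mean is within $C(\sqrt{\kappa_2L/m}+\kappa_1L/m)$ of the mean of the family in spectral norm.

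**Fact 2** (Davidson & Szarek, 2001; Halko et al., 2011, Section 10). Let $\Gamma$ be a standard Gaussian $m\times m'$ matrix and let $M$ be fixed. Each of the following fails with probability at most $e^{-t^2/2}$:

$$s_{\min}(\Gamma)\ge\sqrt m-\sqrt{m'}-t,\qquad\|\Gamma M\|_2\le(\sqrt m+t)\|M\|_2+\|M\|_F.$$

Taking $m=1$, a centered Gaussian vector $\xi$ satisfies $\|\xi\|^2\le(2+t)^2\,\mathbb E\|\xi\|^2$ with the same failure probability.

**Fact 3** (Muirhead, 1982, Theorem 3.3.1; Dasgupta & Gupta, 2003). Split a uniform $N\times r$ matrix with orthonormal columns into blocks of $n_1,n_2\ge r$ rows. The Gram matrix $V$ of the first block has density proportional to $\det(V)^{a_1}\det(I-V)^{a_2}$ on $0\prec V\prec I$, where $a_i=(n_i-r-1)/2$. Any given row has squared norm above $4r/N$ with probability at most $e^{-0.8r}$.

**Fact 4** (Busemann–Straus–Grinberg; for nonconvex sets see Dann et al., 2015, Theorem 1.2). Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. For a compact $\Omega\subset\mathbb R^r$ and a uniform $h$-dimensional subspace $E$, with $1\le h<r$,

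$$\mathbb E\big[(\mathrm{vol}_h(\Omega\cap E)/\omega_h)^r\big]\le(\mathrm{vol}_r(\Omega)/\omega_r)^h.$$

**Fact 5** (Bakry–Émery criterion; see Bobkov & Ledoux, 2000). Let $q$ and $q'$ be smooth positive densities on a convex body, with $-\nabla^2\log q'\succeq\kappa I$ for some $\kappa>0$. Then $\mathrm{KL}(q\|q')\le\frac1{2\kappa}\mathbb E_q\|\nabla\log(q/q')\|^2$.

**Fact 6** (Donsker–Varadhan and Fano). For probability laws $q$ and $q'$, we have $\mathbb E_q\phi-\log\mathbb E_{q'}e^\phi\le\mathrm{KL}(q\|q')$. On a compact metric space, the supremum over continuous $\phi$ gives equality. Every event $\mathcal E$ satisfies $q(\mathcal E)\log(1/q'(\mathcal E))\le\mathrm{KL}(q\|q')+\log2$.

## B. Proof for Section 3

### B.1. Proof for Lemma 1

Proof. Let $\Pi=UU^\top$, $x_i^\perp=(I-\Pi)x_i$ and $A^\perp=(I-\Pi)\hat A(I-\Pi)$. We first show that

$$\|A^\perp\|_2\le C_0\mu\tag{4}$$

for a large constant $C_0$. Put $W=\hat A+C_0\mu I$. Apply Fact 1 to the matrices $W^{-1/2}x_ix_i^\top W^{-1/2}$, with $m=\rho$ and $\kappa_1=\kappa_2=b/(C_0\mu)=\rho/(C_0L)$. With probability at least $1-e^{-L}$,

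$$\frac1\rho\sum_{i=1}^\rho x_ix_i^\top\succeq\hat A-\frac12W=\frac12(\hat A-C_0\mu I).$$

The left side vanishes on vectors orthogonal to $U$, which proves (4).

Now condition on $x_1,\dots,x_\rho$. By Fact 2, with probability at least $1-2e^{-L}$,

$$s_{\min}(SU)\ge\tfrac12,\qquad\|S(A^\perp)^{1/2}\|_2\le2\sqrt{C_0\mu}+\sqrt{b/s}\le C\sqrt\mu.$$

The second bound uses $\mathrm{tr}\,A^\perp\le b$. The first gives $\|R\|_2\le2$ and $RSU=U$. (If the span is trivial, take $R=0$.) Hence $e_i=x_i^\perp-RSx_i^\perp$, which is zero for $i\le\rho$, and

$$\Big\|\frac1N\sum_ie_ie_i^\top\Big\|_2=\|(I-RS)(A^\perp)^{1/2}\|_2^2\le C\mu.$$

The matrices $SU$ and $S(I-\Pi)$ are independent. Given $SU$, the vector $RSx_i^\perp$ is therefore centered Gaussian with covariance $\|x_i^\perp\|^2RR^\top/s\preceq(4b/s)\Pi$. Apply Fact 2 with $t=2\sqrt L$ and take a union bound over the $N\le e^L$ instances. With probability at least $1-2e^{-L}$, for all $i$,

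$$\|RSx_i^\perp\|^2\le\frac{CLb\rho}{s}\le Cb,\qquad\|\hat A^{1/2}RSx_i^\perp\|^2\le\frac{CLb\,\mathrm{tr}\,\hat A}{s}\le Cb\mu.$$

We also have $\|x_i^\perp\|^2\le b$, and $\|\hat A^{1/2}x_i^\perp\|^2\le C_0\mu b$ by (4). The triangle inequality gives the two remaining claims. □

### B.2. Proof for Lemma 2

Proof. Condition on $S$ and $x_1,\dots,x_\rho$ satisfying Lemma 1, and first ignore rounding. Define

$$D_i=x_ix_i^\top-y_iy_i^\top=x_ie_i^\top+e_ix_i^\top-e_ie_i^\top.$$

Since $D_i=0$ for $i\le\rho$, we have $\hat A=RS\hat AS^\top R^\top+\frac1N\sum_{i>\rho}D_i$. Therefore,

$$\tilde A-\hat A=\frac{N-\rho}N\Big(\frac1{n-\rho}\sum_{i=\rho+1}^nD_i-\frac1{N-\rho}\sum_{i=\rho+1}^ND_i\Big).\tag{5}$$

The bracket is the error of a sample mean taken without replacement.

Let $\xi_i=H^{-1/2}x_i$, $\zeta_i=H^{-1/2}e_i$ and $M_i=H^{-1/2}D_iH^{-1/2}$. As $H\succeq\sigma I$, each of $\|\xi_i\|^2$, $\|\zeta_i\|^2$ and $\|M_i\|_2$ is at most $Cb/\sigma$. We need a better bound on $\zeta_i$. Note that

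$$H^{-1}=\frac{I+\hat AH^{-1}}{\lambda+\sigma}\preceq\frac{I+\hat A/\sigma}{\lambda}.$$

By Lemma 1, this gives

$$\|\zeta_i\|^2\le\frac{Cb}{\lambda}\Big(1+\frac\mu\sigma\Big).\tag{6}$$

We then have

$$\begin{aligned}\frac1{N-\rho}\sum_{i>\rho}M_i^2&\preceq\frac6N\sum_{i=1}^N\Big(\|\zeta_i\|^2\xi_i\xi_i^\top+(\|\xi_i\|^2+\|\zeta_i\|^2)\zeta_i\zeta_i^\top\Big)\\&\preceq C\Big(\frac b\lambda\Big(1+\frac\mu\sigma\Big)\frac\lambda\sigma+\frac b\sigma\cdot\frac\mu\sigma\Big)I\\&\preceq C\Big(\frac b\sigma+\frac{b\mu}{\sigma^2}\Big)I.\end{aligned}$$

The first inequality applies Cauchy–Schwarz to the three terms of $M_i$ and uses $\rho\le N/2$. The second uses (6), Lemma 1 and $H^{-1/2}\hat AH^{-1/2}\preceq(\lambda/\sigma)I$.

By (5) and Fact 1, with probability at least $1-e^{-L}$,

$$\|H^{-1/2}(\tilde A-\hat A)H^{-1/2}\|_2\le C\sqrt{\frac{bL}{\sigma n}+\frac{b^2L^2}{\sigma^2n\rho}}+\frac{CbL}{\sigma n}.$$

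Since $\rho\le n$, this is at most $1/4$ when $\sigma$ is a large multiple of $bL/\sqrt{n\rho}$.

Finally, $\|S\|_F^2\le de^L$ with probability at least $1-e^{-L}$, by Markov's inequality. In that case $O(L)$ bits specify each entry of $SA_kS^\top$ to within $\sigma/(16s)$. Symmetric rounding thus changes $\tilde A$ by at most $\|R\|_2^2\,\sigma/16\le\sigma/4$ in norm, and (1) holds. □

### B.3. Proof for Lemma 3

The argument follows Garber et al. (2016; 2017). We include it because our hypothesis (1) is weaker than theirs and our messages have finite length.

Proof. *Linear systems.* Let $\lambda+\delta/6\le z\le2b$ and $M=(z+\sigma)I-\tilde A$. By (1),

$$\tfrac12\big((z+\sigma)I-\hat A\big)\preceq M\preceq\tfrac32\big((z+\sigma)I-\hat A\big).$$

The operator $\Phi=M^{-1}(zI-\hat A)$ is self-adjoint in the $M$-inner product. Its spectrum lies in $[a,2]$, where $a=\frac23(1+6\sigma/\delta)^{-1}$. Chebyshev approximation gives a polynomial $\pi$ of degree $m=O(L/\sqrt a)$ with $|\pi(t)-1/t|\le e^{-CL}$ on this interval. Its Chebyshev coefficients are $O(1/a)$.

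Given $u$, the server evaluates $\pi(\Phi)M^{-1}u$ by the three-term Chebyshev recurrence. Each step needs one product with $\hat A$. A rounding error made at one step is propagated by a Chebyshev polynomial of the second kind, so its $M$-norm grows by a factor of at most $m+1$. The numbers $m$, $1/a$ and the condition number of $M$ are all $e^{O(L)}$.

Hence $O(L)$ bits per coordinate suffice to compute $(zI-\hat A)^{-1}u$ with error at most $\eta\|u\|/(z-\lambda)$, where $q=25L$ and $\eta=e^{-4L}/(2q)$. Since $B\ge d$, one solve takes $O(L^2/\sqrt a)$ rounds.

*Shifts.* Draw a uniform unit vector $u_0$. With probability at least $1-e^{-L}$, we have $|u_0^\top v|\ge e^{-2L}$. After $q$ successive solves we obtain $u$ with

$$\|u-(zI-\hat A)^{-q}u_0\|\le\big((1+\eta)^q-1\big)(z-\lambda)^{-q}\le e^{-4L}(z-\lambda)^{-q}.$$

Thus $(z-\lambda)^q\|u\|\in[e^{-2L}/2,\,2]$, and $t=\|u\|^{-1/q}$ satisfies $0.9(z-\lambda)\le t\le1.2(z-\lambda)$.

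Start from $z=2b$. While $t>\delta/2$, replace $z$ by $z-t/2$ and repeat. Each update multiplies $z-\lambda$ by a factor in $[0.4,0.55]$ and keeps it above $\delta/6$. The loop therefore stops after $O(L)$ updates, with $z-\lambda\le\delta$.

At that point $(z-\lambda)/(z-\lambda_2)\le1/2$, where $\lambda_2$ is the second eigenvalue of $\hat A$. For $w=u/\|u\|$,

$$1-(w^\top v)^2\le\Big(\frac{2^{-q}+e^{-4L}}{e^{-2L}/2}\Big)^2\le16e^{-4L}\le\varepsilon.$$

There are $O(L^2)$ solves in total. □

### B.4. Proof for Theorem 1

Proof. Let $T_0=\max\{1,\chi\}^{4/9}$ and $\rho=\min\{\lceil\sqrt{BT_0}\rceil,\lfloor n/2\rfloor\}$. Step 2 takes $O(1+s^2L/B)=\tilde O(T_0)$ rounds. By Lemma 2,

$$\frac\sigma\delta=\tilde O\Big(\frac{\chi}{T_0^{1/4}}+\frac b{\delta n}\Big)=\tilde O\Big(T_0^2+\frac b{\delta n}\Big).$$

Lemma 3 now gives the stated number of rounds, and we stop the protocol if it exceeds this number. The failure probability is at most $8e^{-L}\le p$.

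The term $b/(\delta n)$ is needed only if $\lceil\sqrt{BT_0}\rceil>\lfloor n/2\rfloor$. If also $n\ge d$, then $d^2=O(BT_0)$. The machines can then send their rounded matrices $A_k$ in $\tilde O(T_0)$ rounds, and Lemma 3 applies with $\sigma=\delta$. □

## C. Proof for Section 4

We first record some consequences of (2). We have $r\le d\le B$, so $r\ge C_1T\sqrt r$. It follows that

$$r\ge C_1^2T^2,\qquad r\ge C_1\log N,\qquad r-2h\ge\frac r{4T},\qquad\frac rh\le2+\frac1T.\tag{7}$$

The last inequality uses $h\ge\frac r2(1-\frac1{3T})$. Also $\tau\le1/10$, and $N/r$ exceeds any prescribed constant when $C$ is large.

### C.1. Proof for Lemma 4

Proof. By Fact 3 and (7), all rows of $O$ have squared norm at most $4r/N$ with probability at least $0.99$. Since $\Sigma\preceq3I$, all instances then have squared norm at most $b$. On $\mathbb R^r$ we have exactly $\hat A=\frac b{12r}\Sigma$, and $(P+Q)v=2v$.

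Represent $E\cap v^\perp$ and $F\cap v^\perp$ as the ranges of independent Gaussian $(r-1)\times(h-1)$ matrices $\Gamma_1$ and $\Gamma_2$. Let $\Gamma=[\Gamma_1,\Gamma_2]$. By (7),

$$\sqrt{r-1}-\sqrt{2h-2}\ge\frac{r-2h}{2\sqrt r}\ge\frac{\sqrt r}{8T}.$$

Apply Fact 2 with $t=\sqrt r/(16T)\ge C_1/16$. With probability at least $0.99$, we get $s_{\min}(\Gamma)\ge\sqrt r/(16T)$ and $\|\Gamma\|_2\le3\sqrt r$. For unit vectors $x=\Gamma_1u_1$ and $y=\Gamma_2u_2$,

$$2-2x^\top y=\|x-y\|^2\ge s_{\min}(\Gamma)^2\big(\|u_1\|^2+\|u_2\|^2\big)\ge\frac2{(48T)^2}.$$

On $v^\perp$, the norm of $P+Q$ is at most $1+\max x^\top y\le2-(48T)^{-2}$. Hence $v$ is the leading eigenvector of $\hat A$, and the eigengap is at least

$$\frac{b\tau}{12r(48T)^2}=\frac{\sqrt{c_1}\,b}{12\cdot48^2\,T^{5/2}\sqrt{Nr}}\ge\frac b{CT^3\sqrt N(KB)^{1/4}}.$$

□

### C.2. Proof for Lemma 5

Proof. Fix any pair $(E,F)$, and omit the common scale of the instances. Let $X_1$ and $X_2$ be the blocks of $O\Sigma^{1/2}$ held by Alice and Bob. They have $n_1$ and $n_2$ rows, with $n_1/N\in[1/2,2/3]$. Define $\Sigma_i=X_i^\top X_i$ and $G=\Sigma_1-\tau P$. Then

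$$\Sigma_1=G+\tau P,\qquad\Sigma_2=2I-G+\tau Q.\tag{8}$$

The law of $O$ is invariant under separate left rotations of the two blocks. We may therefore generate $X_i=O_i\Sigma_i^{1/2}$, where $O_1$ and $O_2$ are uniform matrices with orthonormal columns, independent of each other and of everything else. These are the coins in (c).

*Product form.* We have $\Sigma_1=\Sigma^{1/2}V\Sigma^{1/2}$, with $V$ as in Fact 3. This map has Jacobian $\det(\Sigma)^{(r+1)/2}$. Up to a constant independent of $(E,F)$, the density of $G$ is

$$\det(G+\tau P)^{a_1}\det(2I-G+\tau Q)^{a_2}\det(\Sigma)^{-(N-r-1)/2}.$$

Only the last factor couples $P$ and $Q$. To cancel it, let $Y$ be a matrix with $N-r-1$ independent $\mathcal N(0,\Sigma^{-1})$ columns, drawn independently of $G$. The joint density of $(G,Y)$ is a constant times

$$\Big[\det(G+\tau P)^{a_1}e^{-\frac12\mathrm{tr}\,Y^\top(I+\tau P)Y}\Big]\Big[\det(2I-G+\tau Q)^{a_2}e^{-\frac12\mathrm{tr}\,Y^\top(I+\tau Q)Y}\Big].\tag{9}$$

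Let $\mathcal G=\{G:\frac13I\preceq G\preceq\frac53I\}$. The eigenvalues of $V$ are distributed as those of $(W_1+W_2)^{-1}W_1$, where the $W_i$ are Gram matrices of independent Gaussian $n_i\times r$ matrices. Since $N/r$ is large, Fact 2 puts them in $[0.3,0.7]$ with probability at least $0.99$. In that case $0.5I\preceq G\preceq1.54I$, because $2I\preceq\Sigma\preceq2.2I$. Hence $\Pr(G\in\mathcal G\mid E,F)\ge0.99$.

Define $p(\cdot|E,F)$ as the density of $Z_0=(G,Y)$ conditioned on $G\in\mathcal G$. Then (a) follows from (9), and (c) follows from (8).

*Divergence.* Let $D=\|P-P'\|_F+\|Q-Q'\|_F$, and let $q$ and $q'$ be the two conditioned densities of $G$. On the convex body $\mathcal G$ we have $\frac13I\preceq\Sigma_i,\Sigma_i'\preceq2I$. Also $a_i\in[N/8,N/2]$. For any symmetric $\Delta$,

$$-\nabla^2\log q'[\Delta,\Delta]=\sum_{i=1}^2a_i\big\|\Sigma_i'^{-1/2}\Delta\Sigma_i'^{-1/2}\big\|_F^2\ge\frac N{16}\|\Delta\|_F^2.$$

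Moreover $\nabla\log q=a_1\Sigma_1^{-1}-a_2\Sigma_2^{-1}$, so

$$\|\nabla\log(q/q')\|_F\le\frac N2\sum_{i=1}^2\big\|\Sigma_i^{-1}(\Sigma_i'-\Sigma_i)\Sigma_i'^{-1}\big\|_F\le\frac92N\tau D.$$

Fact 5 gives $\mathrm{KL}(q\|q')\le162N\tau^2D^2$.

Let $\theta_j\in[1/1.1,1.1]$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Each column of $Y$ contributes

$$\frac12\sum_j(\theta_j-1-\log\theta_j)\le\frac12\sum_j(\theta_j-1)^2\le\frac{\tau^2D^2}8.$$

Since $G$ and $Y$ are independent given $(E,F)$, the divergences add. This proves (b). □

### C.3. Proof for Lemma 6

Proof. Let $\nu$ and $\nu_E$ be the uniform measures on the unit spheres of $\mathbb R^r$ and of $E$. The subspace $E$ is uniform, and the law of $v$ given $E$ is $\nu_E$.

For a continuous function $\phi$ on the sphere, let $\Psi(E)=\int e^{h\phi/r}d\nu_E$. Apply Fact 4 to the star body with radial function $e^{\phi/r}$. In polar coordinates it reads

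$$\mathbb E[\Psi(E)^r]\le\Big(\int e^\phi d\nu\Big)^h.\tag{10}$$

Fix a value $z$ of $Z$, and write $\mathcal L$ for a law. Define

$$\kappa_1(z)=\mathbb E\big[\mathrm{KL}(\mathcal L(v|E,z)\,\|\,\nu_E)\mid z\big],\qquad\kappa_2(z)=\mathrm{KL}(\mathcal L(E|z)\,\|\,\mathcal L(E)).$$

Then

$$\begin{aligned}h\,\mathbb E[\phi(v)\mid z]&\le r\kappa_1(z)+\mathbb E[r\log\Psi(E)\mid z]\\&\le r\kappa_1(z)+\kappa_2(z)+\log\mathbb E[\Psi(E)^r]\\&\le r\kappa_1(z)+\kappa_2(z)+h\log\int e^\phi d\nu.\end{aligned}$$

The first inequality applies Fact 6 to $h\phi/r$, given $E$ and $z$. The second applies Fact 6 to $r\log\Psi$. The third is (10).

Taking the supremum over $\phi$ gives $h\,\mathrm{KL}(\mathcal L(v|z)\|\nu)\le r\kappa_1(z)+\kappa_2(z)$. Averaging over $z$ proves the lemma. □

### C.4. Proof for Lemma 7

Proof. Let $\bar f_z$ and $\bar g_z$ be the averages of $f_z$ and $g_z$ over a uniform subspace. Averaging (3) over independent uniform subspaces gives $\int\bar f_z\bar g_z\,dz\le1$. Hence

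$$\begin{aligned}I(E,F;Z)&\le\mathbb E\log\frac{p(Z|E,F)}{\bar f_Z\bar g_Z}\\&\le\log2+\mathbb E\log\frac{f_Z(E)}{\bar f_Z}+\mathbb E\log\frac{g_Z(F)}{\bar g_Z}\\&\le1+I(E;Z)+I(F;Z).\end{aligned}\tag{11}$$

The first inequality holds because replacing the marginal density of $Z$ by a sub-probability density can only increase the expectation. The second uses (3). The third applies Fact 6 for each value of $Z$.

The subspaces are independent given $v$, and $Z$ depends on $v$ only through them. Therefore,

$$I(E;Z|v)+I(F;Z|v)\le I(E,F;Z|v)=I(E,F;Z)-I(v;Z).\tag{12}$$

By the chain rule, $I(v;Z|E)=I(v;Z)+I(E;Z|v)-I(E;Z)$, and likewise for $F$. All these terms are at most $I(E,F;Z)$, so they are finite. Adding the two identities and applying (12) and (11) proves the lemma. □

Remark: Inequality (11) is a version of the fact that internal information cost is at most external information cost (Barak et al., 2010). We derive it from the product form because $Z_0$ is not given as the transcript of a protocol.

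### C.5. Proof for Theorem 2

Proof. Extend the protocol arbitrarily to inputs that violate the assumptions, and run it on the instances generated in Lemma 5(c). Fix all coins, including $O_1$ and $O_2$. They are independent of $(v,E,F,Z_0)$.

Alice and Bob exchange $2T$ messages of at most $KB$ bits each. Let $Z_j$ consist of $Z_0$ and the first $j$ messages. The indicator that these messages agree with the protocol is a function of $(E,Z_j)$ times a function of $(F,Z_j)$. Thus every $Z_j$ satisfies (3). Define

$$\alpha_j=I(v;Z_j|E),\qquad\beta_j=I(v;Z_j|F),\qquad m_j=\max\{\alpha_j,\beta_j\},\qquad J=I(E,F;Z_{2T}).$$

*Total information.* Any two projectors of rank $h$ have squared Frobenius distance at most $2h\le r$. By Lemma 5(b) and convexity of the divergence,

$$J\le800N\tau^2r+2TKB\le\Big(800c_1+\frac2{C_1^2}\Big)\frac{r^2}T.\tag{13}$$

*Initial information.* Fix $E$ and unit vectors $v,v'\in E$. Let $\Theta$ be a rotation that maps $v$ to $v'$ and acts only in one plane. If $F$ is uniform among the subspaces containing $v$, then $\Theta F$ is uniform among those containing $v'$. The matrix $Q-\Theta Q\Theta^\top$ has rank at most $4$ and spectral norm at most $1$.

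By Lemma 5(b) and convexity, the divergence between the laws of $Z_0$ given $(E,v)$ and given $(E,v')$ is at most $800N\tau^2$. Using convexity again, the same number bounds $\alpha_0$. By symmetry it also bounds $\beta_0$, so

$$m_0\le800c_1r/T.\tag{14}$$

*One message.* Suppose Alice sends message $j$. It is a function of $(E,Z_{j-1})$, so $\alpha_j=\alpha_{j-1}$. For Bob,

$$\begin{aligned}\beta_j&\le I(v;Z_j)-\alpha_j+1\\&\le\Big(\frac rh-1\Big)\alpha_j+\frac Jh+1\\&\le\Big(1+\frac1T\Big)m_{j-1}+\frac{3J}r+1.\end{aligned}$$

The first inequality is Lemma 7. The second uses Lemma 6 and $I(E;Z_j)\le J$. The third uses (7). Messages from Bob are symmetric, so the last line bounds $m_j$ for every $j$.

Unrolling this recursion and substituting (7), (13) and (14), we obtain

$$m_{2T}\le e^2\Big(m_0+\frac{6TJ}r+2T\Big)\le e^2\Big(5600c_1+\frac{14}{C_1^2}\Big)r\le\frac r{1000},$$

by the choice of $c_1$ and $C_1$.

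*The output.* The vector $w$ is a function of $(E,Z_{2T})$. If $v$ were redrawn from $\nu_E$ independently of $Z_{2T}$, the standard spherical cap bound would give $\Pr[(w^\top v)^2\ge1/2]\le2e^{-h/4}$. The divergence between the true law and the redrawn law is $\alpha_{2T}$. By Fact 6 and $h\ge r/3$,

$$\Pr\big[(w^\top v)^2\ge1/2\big]\le\frac{r/1000+\log2}{r/12-\log2}\le0.1.$$

This holds for every value of the coins. By Lemma 5(c), the probability is at most $0.11$ on the datasets of Section 4.1.

These datasets are in uniformly random order, and by Lemma 4 they satisfy the assumptions with probability at least $0.98$. A protocol that succeeded with probability above $1/4$ on every such dataset would succeed here with probability at least $0.98/4>0.11$. This is a contradiction. □

### C.6. Proof for Corollary 1

Proof. The assumptions give $n\ge\sqrt B$, so $b/(\delta n)\le\chi$. If $\chi\le\mathrm{polylog}(d)$, then $L=O(\log d)$ and Theorem 1 uses $\mathrm{polylog}(d)$ rounds.

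Conversely, suppose that $T$ rounds suffice, where $1\le T\le\mathrm{polylog}(d)$. Since

$$\frac{\min\{d,N\}}{\sqrt B}\ge\min\{d,n\}^{c/2}\ge d^{c/4},$$

condition (2) holds for large $d$. Theorem 2 then forces $\chi<CK^{3/4}T^3\le\mathrm{polylog}(d)$. □
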